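\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximum Likelihood on Phylogenetic Mixtures:\\
One Missing Class Can Produce Any Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\v{S}tefankovi\v{c} and Vigoda showed that maximum likelihood can select the
wrong four-leaf tree when the data is a mixture of two nearly equal sets of
branch lengths. We study how large this error can be on $n$ leaves, and how many
mixture classes must be fitted to prevent it.

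Fix a known reversible rate matrix with positive rates, and a non-constant
distribution of site rates with finite moments. We prove that for any two binary
trees $T$ and $S$ there are branch lengths on $T$ for which maximum likelihood,
ignoring the rate variation, converges to $S$. The reason is that on short
star-like trees the maximum likelihood tree is a Huffman tree.

We then allow the method to fit $k$ classes of branch lengths, in the
Jukes--Cantor model. For every $k\le 2^{n-5}$, a mixture of $k+1$ classes on $T$
can still make any prescribed tree the unique optimum. The least $k$ for which
the method is consistent on all Jukes--Cantor mixtures on a common $n$-leaf tree
is $\Theta(\varphi^{2n})$, where $\varphi$ is the golden ratio.
\end{abstract}

\section{Introduction}

The sites of a genome do not all evolve in the same way, and a fitted model
rarely accounts for all of the variation. \v{S}tefankovi\v{c} and Vigoda
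\cite{SV} proved that a very small omission can mislead maximum likelihood. This
happens even in the Jukes--Cantor model, where, as they also showed, the tree is
determined by any mixture of branch lengths on it.

Their inconsistency theorem concerns four leaves, where any two trees are one
nearest-neighbor interchange (NNI) apart. It therefore leaves room for two
hopes. The first is that on a large tree the damage is local, so that the
inferred tree retains most of the true one. The second is that the damage can be
removed, or at least limited, by fitting a moderate number of classes. We show
that neither hope holds in the worst case.

We give the definitions first, and then state the results together with the
related work.

\subsection{Background}

A \emph{tree} is unrooted, has $n$ labeled leaves, and has internal vertices of
degree three. Let $\Omega$ be a finite set of at least two states. Throughout,
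$R$ is a rate matrix on $\Omega$ with positive off-diagonal entries, reversible
with respect to a distribution $\pi$. The Jukes--Cantor (JC) model has
$|\Omega|=4$ and $R_{ab}=1$ for all $a\ne b$.

Each edge $e$ of a tree $T$ has a length $t_e$. The lengths are \emph{valid} if
they are positive and finite. A state is drawn from $\pi$ at an arbitrary root,
and is passed along each edge $e$ using the matrix $\exp(t_eR)$. The states at
the leaves form a \emph{pattern} $\sigma\in\Omega^n$, whose distribution we
denote by $\mu_{T,t}$.

\subsection{Mixture Models and Likelihood}

A \emph{$k$-class mixture on $T$} is a convex combination of $k$ distributions
$\mu_{T,t^1},\dots,\mu_{T,t^k}$. The classes share the topology, and their
lengths are unrelated. For a distribution $\mu$ on patterns and a tree $S$, let
\[
\cL^k_S(\mu)=\sup_\nu\ \sum_\sigma \mu(\sigma)\ln\nu(\sigma),
\]
where $\nu$ ranges over the $k$-class mixtures on $S$ with valid lengths. The
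matrix $R$ is known to the method and is not optimized.

A \emph{$k$-class maximum likelihood tree} for $\mu$ is a tree which maximizes
$\cL^k_S(\mu)$. When $k=1$ we omit the words ``$k$-class''. The function
$\cL^k_S$ is continuous (Observation~\ref{obs:cont}). Hence, if the maximizer is
unique, then the tree computed from independent samples of $\mu$ converges to it
almost surely.

\subsection{Rate Variation Can Produce Any Tree}

The simplest heterogeneity multiplies all lengths by a random rate $r$, drawn
afresh at each site. Our first theorem says that if this is ignored, then the
true tree places no restriction on the inferred tree.

\begin{theorem}\label{thm:rates}
Let $n\ge4$ and let $R$ be a reversible rate matrix with positive off-diagonal
entries. Let $r\ge0$ be a non-constant random variable with $\E r=1$ and
$\E r^{n-1}<\infty$. For any two trees $T$ and $S$ on the same $n$ leaves, there
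are valid lengths $t$ on $T$ such that $S$ is the unique maximum likelihood tree
for $\E\,\mu_{T,rt}$.
\end{theorem}

The theorem covers Gamma rates of any shape, any proportion of invariable sites
strictly between $0$ and $1$, and two equally likely rates $1\pm x$ with $x>0$
as small as we like.

The proof identifies the inferred tree. Suppose that the true tree is close to a
star, and that its pendant edges are short and of different orders of magnitude.
Likelihood first joins the two longest pendant edges, which is the long-branch
attraction known since Felsenstein \cite{Fel}. We show that the joined pair then
behaves like a single leaf whose length is the \emph{product} of the two
lengths, and that the process repeats. After taking logarithms this is Huffman's
algorithm \cite{Huf}, and every tree is a Huffman tree.

Inconsistency under rate variation was proved by Chang \cite{Chang}.
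Kolaczkowski and Thornton \cite{KT04} observed it experimentally for mixtures of
branch lengths, and \cite{SV} proved it for two classes that are arbitrarily
close. Roch and Steel \cite{RS} and Roch, Nute and Warnow \cite{RNW} proved
inconsistency for concatenated and for partitioned likelihood. Like us, they
compare patterns by their order of magnitude on trees with short edges. These
works exhibit particular small trees on which the method fails.

In the two-state symmetric model, a two-class mixture can even coincide with an
unmixed distribution on another tree \cite{MS}. Matsen, Mossel and Steel
\cite{MMS} proved that the two trees are then at most one NNI apart.
Theorem~\ref{thm:rates} shows that no such bound survives when an exact fit is
replaced by the best fit.

\subsection{Fitting More Classes}

The usual remedy is to fit a mixture of branch lengths \cite{SSR,KT08,GHOST}.
In the JC model this works if the fitted mixture has at least as many classes as
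the true one, because Lake's invariants \cite{Lake} separate mixtures on
different trees \cite{SV}. Our second theorem shows that being one class short
can be as harmful as fitting no mixture at all.

\begin{theorem}\label{thm:classes}
Consider the JC model. Let $n\ge5$ and $1\le k\le 2^{n-5}$. For any two trees
$T$ and $S$ on the same $n$ leaves, there is a $(k+1)$-class mixture on $T$,
with valid lengths, whose unique $k$-class maximum likelihood tree is $S$.
\end{theorem}

We also determine, up to a constant factor, the number of classes at which
likelihood becomes robust. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci
numbers.

\begin{theorem}\label{thm:threshold}
Consider the JC model, and let $T$ be any tree on $n\ge5$ leaves.
\begin{enumerate}
\item If $1\le k\le F_{2n-7}/2$, then there is a $(k+1)$-class mixture on $T$,
with valid lengths, for which $T$ is not a $k$-class maximum likelihood tree.
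\item If $k\ge F_{2n-1}$, then $T$ is the unique $k$-class maximum likelihood
tree for every mixture on $T$ with valid lengths, whatever its number of
classes.
\end{enumerate}
\end{theorem}

The two bounds differ by a factor of less than $36$, so the threshold is
$\Theta(\varphi^{2n})$ with $\varphi^2=2.618\ldots$. Part 2 is an easy
consequence of known facts on JC mixtures \cite{SF,SV,CS}. The new statement is
Part 1.

Mixtures with many classes are known to be generically identifiable on large
trees \cite{RhS,KS}. Those results concern a correctly specified model, whereas
ours concern a model that is slightly too small. In our JC examples the tree is
identifiable as well, and the linear test of \cite{SV} recovers it from the
distribution on which likelihood fails.

All of our examples are worst-case constructions, with edge lengths of very
different orders of magnitude. We make no claim about typical data.

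\subsection{Outline of Paper}

Section~\ref{sec:prelim} sets up notation and recalls Huffman trees. We prove
Theorem~\ref{thm:rates} in Section~\ref{sec:rates}. Section~\ref{sec:tools}
develops two tools for the JC model, and Section~\ref{sec:classes} uses them to
prove Theorems~\ref{thm:classes} and~\ref{thm:threshold}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Degenerate Lengths}

In the proofs we allow lengths in $[0,\infty]$, where the endpoints of an
infinite edge are independent. The $k$-class mixtures on a tree then form a
compact set, in which those with valid lengths are dense.

\begin{observation}\label{obs:cont}
The value $\cL^k_S(\mu)$ is the maximum of $\sum_\sigma\mu(\sigma)\ln\nu(\sigma)$
over this compact set, and it is continuous in $\mu$.
\end{observation}

\begin{proof}
Use the convention $0\ln0=0$. For fixed $\mu$ the sum is a continuous function
of $\nu$ with values in $[-\infty,0]$, which gives the first statement. The sum
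is upper semicontinuous in the pair $(\mu,\nu)$, so its maximum over a compact
set is upper semicontinuous in $\mu$. Mixtures with valid lengths are strictly
positive, so $\cL^k_S$ is also a supremum of continuous functions of $\mu$.
Hence it is lower semicontinuous.
\end{proof}

It therefore suffices to construct examples with degenerate lengths. Strict
inequalities between likelihoods persist when these lengths are replaced by
nearby valid ones.

Maximizing the likelihood is the same as minimizing the divergence
\begin{equation}\label{eq:KL}
K(\mu\|\nu)=\sum_\sigma\Big(\mu(\sigma)\ln\frac{\mu(\sigma)}{\nu(\sigma)}
-\mu(\sigma)+\nu(\sigma)\Big)
\ \ge\ \sum_\sigma\Big(\sqrt{\mu(\sigma)}-\sqrt{\nu(\sigma)}\Big)^2 .
\end{equation}
We will also use the fact that $K$ does not increase on passing to marginals.

\subsection{Clusters and Huffman Trees}\label{sec:huffman}

Consider trees on the leaf set $\{0\}\cup Y$, where $|Y|=m\ge3$, rooted at leaf
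$0$. We identify an edge with its \emph{cluster}, the set $A\subseteq Y$ of
leaves below it. Thus $Y$ itself is the edge at leaf $0$. A cluster with
$|A|\ge2$ is the disjoint union of its two \emph{children}, denoted $A_1$ and
$A_2$.

Give each $i\in Y$ a weight $w_i>0$, and let $w(A)=\sum_{i\in A}w_i$. Huffman's
algorithm starts with the singletons as groups and repeatedly merges the two
lightest groups. Let $H_1,\dots,H_{m-1}=Y$ be the groups it creates, in order.
We say that $w$ \emph{selects} $S$ if at every step the two merged groups are
strictly lighter than all the others, and the $H_j$ are the non-singleton
clusters of $S$.

Part 1 of the next lemma is a form of the sibling property of Huffman trees
\cite{Gal}.

\begin{lemma}\label{lem:huffman}\hfil
\begin{enumerate}
\item Every tree $S$ is selected by some $w$.
\item Suppose that $w$ selects $S$ and that $S'\ne S$. Let $j$ be the least
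index such that $H_j$ is not a cluster of $S'$. Then $H_j\ne Y$, the clusters
$H_1,\dots,H_{j-1}$ have the same children in both trees, and every other
non-singleton cluster $B$ of $S'$ has $w(B)>w(H_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $S$ in the plane and number the leaves of $Y$ as $1,\dots,m$ from left to
right. Let $Y$ have depth $0$, and put $w_i=(m+i)2^{-\mathrm{depth}(i)}$. Then
$2^{\mathrm{depth}(A)}w(A)$ is a weighted average of the numbers $m+i$ for
$i\in A$, and so it lies in $[m+1,2m]$. List the clusters by decreasing depth,
and from left to right at each depth. The weights strictly increase along this
list, and siblings occupy positions $2j-1$ and $2j$. By induction, step $j$ of
the algorithm merges these two clusters. This proves Part 1.

For Part 2, note that $Y$ is a cluster of every tree. The groups present before
step $j$ are clusters of $S'$, and the two trees agree below them. Any other
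non-singleton cluster of $S'$ is a union of at least two of these groups. It is
not the union of the two lightest, so it is heavier than $H_j$.
\end{proof}

Given $w$ and a small $\eps>0$, we write
\[
p_i=\eps^{w_i},\qquad p_A=\prod_{i\in A}p_i=\eps^{w(A)} .
\]
Let $\lambda_z$ be the pattern distribution when the edge at each $i\in Y$ has
length $zp_i$ and all other edges have length zero. This is a star centered at
leaf $0$, so it arises from every topology. We write $\lambda=\lambda_1$.

For a pattern $\sigma$ let $\Delta(\sigma)=\{i\in Y:\sigma_i\ne\sigma_0\}$. Let
$[A;a,b]$ be the pattern with state $b$ on $A$ and state $a$ elsewhere. Suppose
that $\nu=\mu_{S,\tau}$, and let $\partial_A$ denote the derivative in the
length $\tau_A$. As all lengths tend to zero,
\begin{equation}\label{eq:deriv}
\partial_A\nu(\sigma)\ \longrightarrow\
\begin{cases}
\pi_aR_{ab}&\text{if }\sigma=[A;a,b]\quad(\text{including }a=b),\\
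0&\text{otherwise.}
\end{cases}
\end{equation}

\section{Maximum Likelihood under Rate Variation}\label{sec:rates}

Theorem~\ref{thm:rates} follows from the next result, together with
Lemma~\ref{lem:huffman} and Observation~\ref{obs:cont}. Indeed, we regard the
star as a weighting of $T$, and give its zero edges small positive lengths.

\begin{theorem}\label{thm:huffman}
Let $R$ and $r$ be as in Theorem~\ref{thm:rates}, let $m=n-1$, and suppose that
$w$ selects $S$. For all sufficiently small $\eps$, the unique maximum
likelihood tree for $\mu=\E\,\lambda_r$ is $S$.
\end{theorem}

\begin{proof}
All asymptotic notation refers to $\eps\to0$. Let $M_j=\E r^j$. Since $r$ is not
constant, its positive powers are strictly positively correlated:
\begin{equation}\label{eq:moments}
M_{i+j}>M_iM_j\qquad(i,j\ge1,\ i+j\le m).
\end{equation}
By dominated convergence, with $\Delta=\Delta(\sigma)$,
\begin{equation}\label{eq:mu}
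\mu(\sigma)=(1+o(1))\,\pi_{\sigma_0}M_{|\Delta|}\,p_\Delta
\prod_{i\in\Delta}R_{\sigma_0\sigma_i}.
\end{equation}
The same formula without the factor $M_{|\Delta|}$ holds for $\lambda$. Hence
$K(\mu\|\lambda)\to0$.

Suppose that the theorem is false. Then along some sequence $\eps\to0$ there are
a fixed tree $S'\ne S$ and lengths $\tau$ such that $\nu=\mu_{S',\tau}$
maximizes $L=\sum_\sigma\mu(\sigma)\ln\nu(\sigma)$ over all trees and lengths.
We pass to subsequences freely.

Since $K(\mu\|\nu)\le K(\mu\|\lambda)\to0$, the probability of the constant
patterns under $\nu$ tends to $1$. Therefore $\tau\to0$. Also $\nu>0$, because
$\mu>0$. By optimality, every cluster $A$ of $S'$ satisfies
\begin{equation}\label{eq:opt}
\partial_AL=\sum_\sigma\frac{\mu(\sigma)}{\nu(\sigma)}\,\partial_A\nu(\sigma)\le0,
\qquad\text{with equality if }\tau_A>0 .
\end{equation}

The probability $\nu(\sigma)$ is a sum over the extensions of $\sigma$ to the
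internal vertices. Call an edge \emph{changed} in an extension if its endpoints
have different states. Up to constant factors, the probability of an extension
is the product of the lengths of its changed edges.

\medskip\noindent\emph{Step 1: the ratio $\mu/\nu$ is bounded.}
Choose $c$ so that $R+cI$ has non-negative entries. Then
$\partial_A\nu\ge-c\nu$ at every pattern. It follows from \eqref{eq:opt} that
each single term of the sum in \eqref{eq:opt} is at most $c$.

Apply this with $A=\{i\}$ and $\sigma=[\{i\};a,b]$, where $a\ne b$. By
\eqref{eq:deriv} and \eqref{eq:mu} we get $\nu(\sigma)=\Omega(p_i)$. Let $E_i$
be the set of changed edges in the most probable extension of $\sigma$. Then
$E_i$ separates $i$ from all other leaves, and
$\prod_{e\in E_i}\tau_e=\Omega(p_i)$.

Now let $\sigma$ be any pattern. Delete the edges of $E_i$ for all
$i\in\Delta(\sigma)$. Give the component of each such $i$ the state $\sigma_i$,
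and give all other vertices the state $\sigma_0$. This extension changes only
deleted edges. Hence $\nu(\sigma)=\Omega(p_{\Delta(\sigma)})$, and so
$\mu/\nu=O(1)$.

\medskip\noindent\emph{Step 2: the fitted lengths satisfy $\tau_A=O(p_A)$.}
The ratio $\mu/\nu$ is bounded, and it tends to $1$ on the constant patterns.
So \eqref{eq:deriv} gives
\begin{equation}\label{eq:score}
\partial_AL=\sum_{a\ne b}\pi_aR_{ab}
\Big(\frac{\mu[A;a,b]}{\nu[A;a,b]}-1\Big)+o(1).
\end{equation}
If $\tau_A>0$, the left side vanishes, and so $\nu[A;a,b]\le2\mu[A;a,b]$ for
some $a\ne b$. Since $\nu[A;a,b]=\Omega(\tau_A)$, we get $\tau_A=O(p_A)$. We may
thus assume that $\tau_A/p_A\to\theta_A\in[0,\infty)$ for every cluster $A$ of
$S'$.

\medskip\noindent\emph{Step 3: the limit of $\partial_AL$.}
Let $a\ne b$. In any extension of $[A;a,b]$ the changed clusters cover $A$.
Unless they form a partition of $A$, their total weight exceeds $w(A)$, and the
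extension has probability $o(p_A)$. Summing over the partitions of $A$ into
clusters, we obtain
\[
\nu[A;a,b]=\pi_aR_{ab}^{|A|}\,p_A\big(f_A(R_{ab})+o(1)\big),
\]
where
\[
f_{\{i\}}(q)=\theta_{\{i\}},\qquad
f_A(q)=f_{A_1}(q)f_{A_2}(q)+\theta_A\,q^{1-|A|}.
\]
By Step 1 we have $\theta_{\{i\}}>0$. Hence every $f_A$ is positive and
non-increasing on $(0,\infty)$.

Let $Z=\sum_{a\ne b}\pi_aR_{ab}$. Choose a pair $a\ne b$ with probability
$\pi_aR_{ab}/Z$, and let $\xi=R_{ab}$. By \eqref{eq:mu} and \eqref{eq:score},
\begin{equation}\label{eq:limit}
\partial_AL\ \longrightarrow\ Z\Big(M_{|A|}\,\E\frac1{f_A(\xi)}-1\Big).
\end{equation}
The same computation applies to any tree and any lengths, optimal or not, for
which the limits $\theta_B$ are finite and all $\theta_{\{i\}}$ are positive. In
that case the pendant edges alone ensure that $\mu/\nu=O(1)$.

\medskip\noindent\emph{Step 4: each Huffman cluster improves the likelihood.}
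Call a cluster $A$ \emph{balanced} if $\E[1/f_A(\xi)]=1/M_{|A|}$. By
\eqref{eq:opt} and \eqref{eq:limit}, every cluster of $S'$ with $\theta_A>0$ is
balanced. In particular the singletons are balanced.

Suppose that $A$ is the disjoint union of two balanced clusters $A_1$ and $A_2$.
Two non-decreasing functions of $\xi$ have non-negative covariance. With
\eqref{eq:moments} this gives
\begin{equation}\label{eq:key}
M_{|A|}\,\E\frac1{f_{A_1}(\xi)f_{A_2}(\xi)}\ \ge\
\frac{M_{|A|}}{M_{|A_1|}M_{|A_2|}}\ >\ 1 .
\end{equation}
If $A$ is a cluster of $S'$, then $\theta_A=0$ would make the limit
\eqref{eq:limit} positive, contrary to \eqref{eq:opt}. So $\theta_A>0$, and $A$
is balanced as well.

Let $j$ be as in Lemma~\ref{lem:huffman}, and put $H=H_j$. By induction
$H_1,\dots,H_{j-1}$ are balanced. Hence \eqref{eq:key} holds for $A=H$ and its
two children in $S$.

\medskip\noindent\emph{Step 5: a better tree.}
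Shrink to zero every non-singleton cluster $B$ of $S'$ other than
$H_1,\dots,H_{j-1}$. Each has length $O(p_B)=o(p_H)$, by
Lemma~\ref{lem:huffman}. The edges at the leaves of $Y$ are untouched, so
$\mu/\nu$ and the derivatives of $L$ remain bounded during this process. Thus
$L$ changes by $o(p_H)$.

The result is a weighting of $S$ in which the edge $H$ has length zero. Increase
this length to $\theta p_H$, where $\theta>0$ is a small constant. By
\eqref{eq:key}, the limit \eqref{eq:limit} for $A=H$ is bounded below by a
positive constant for all $\theta_H\in[0,\theta]$. By bounded convergence, $L$
increases by $\Omega(p_H)$. This contradicts the optimality of $\nu$.
\end{proof}

\section{Technical Tools for the JC Model}\label{sec:tools}

From now on the model is JC.

\subsection{Convex Partitions}

For a partition $\cP$ of the leaves, let $D_\cP$ be the distribution which gives
each block an independent uniform state. The partition is \emph{convex} on $T$
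if the subtrees spanned by its blocks are vertex-disjoint. A tree with $n$
leaves has exactly $F_{2n-1}$ convex partitions (Steel \cite{Steel}).

We use the random cluster description of the model; see \cite{MMS}. Cut each
edge $e$ independently with probability $1-e^{-4t_e}$, and call the outcome a
\emph{configuration}. Its components induce a convex partition $\cP$ of the
leaves, and $\mu_{T,t}$ is the expectation of $D_\cP$. Conversely, for each
convex $\cP$, the distribution $D_\cP$ is a single class on $T$ with lengths in
$\{0,\infty\}$.

Part 1 of the following lemma is known \cite{SF,CS}, and Part 2 follows from it
by Lake's test. We include the short proofs.

\begin{lemma}\label{lem:unique}
Let $T$ and $T'$ be trees on the same $n\ge4$ leaves.
\begin{enumerate}
\item The distributions $D_\cP$, for $\cP$ convex on $T$, are linearly
independent.
\item Let $\Pi$ and $\Pi'$ be non-negative weights on the partitions convex on
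$T$ and on $T'$, respectively. If
$\sum_\cP\Pi(\cP)D_\cP=\sum_\cP\Pi'(\cP)D_\cP$, then $\Pi=\Pi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\Omega$ with the group $\mathbb{Z}_2^2$. For $\cP$ convex on $T$, let
$E(\cP)$ be the set of edges in the subtrees spanned by its blocks. This set
determines $\cP$, and each internal vertex meets $0$, $2$ or $3$ of its edges.

The product of the three non-trivial characters is trivial. So we can label the
edges by characters, non-trivial exactly on $E(\cP)$, with trivial product at
every internal vertex. Let $\chi_i$ be the label of the edge at leaf $i$. The
label of any edge is the product of the $\chi_i$ on one side of it.

The mean of $\prod_i\chi_i(\sigma_i)$ under $D_\cQ$ is $1$ if the $\chi_i$ have
trivial product on every block of $\cQ$, and is $0$ otherwise. It is $1$ for
$\cQ=\cP$. If it is $1$ for a convex $\cQ$, then every edge outside $E(\cQ)$ has
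trivial label, and so $E(\cP)\subseteq E(\cQ)$. The matrix of these means is
therefore triangular with unit diagonal. This proves Part 1.

For Part 2, suppose that $\Pi(\cP)>0$ and that $\cP$ is not convex on $T'$. Then
we can name four leaves so that $1,2$ lie in one block of $\cP$, the leaves
$3,4$ lie in another, $T$ displays the quartet $12|34$, and $T'$ displays
$13|24$. Take distinct non-trivial characters $\chi,\chi'$ and let
$g(a,b)=\chi(a)\chi'(b)-\chi'(a)\chi(b)$.

The mean of $g(\sigma_1,\sigma_3)g(\sigma_2,\sigma_4)$ under $D_\cQ$ is $2$ if
$\cQ$ induces the partition $12|34$ on these leaves. It is $-2$ if $\cQ$ induces
$14|23$, and $0$ otherwise. Its integral is thus positive for $\Pi$ and zero for
$\Pi'$, a contradiction. So both weights are supported on partitions convex on
$T'$, and Part 1 applies.
\end{proof}

\subsection{An Orthogonal Basis at the Star}\label{sec:star}

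We next expand the likelihood to second order around a star. This is the method
of \cite{SV}, which builds on Mossel and Vigoda \cite{MV}. In \cite{SV} the
Hessians on four and five leaves are computed symbolically. For the star
$\lambda$ we can diagonalize the Hessian on any number of leaves.

We return to the notation of Section~\ref{sec:huffman}. For functions on
patterns let $\ip fg=\sum_\sigma\lambda(\sigma)f(\sigma)g(\sigma)$, with norm
$\|\cdot\|$. Let $P_i=\exp(p_iR)$, and for $A\subseteq Y$ define
\[
s_A(\sigma)=\sum_{b\ne\sigma_0}\Big(\prod_{i\in A}
\frac{P_i(b,\sigma_i)}{P_i(\sigma_0,\sigma_i)}-1\Big).
\]
On any tree with the cluster $A$, the derivative of the pattern distribution in
$\tau_A$, taken at the star, is $\lambda s_A$. Let $V(S)$ be the span of the
$s_A$ over the clusters of $S$.

Since $R^2=-4R$, for fixed $\eps$ and $x\to0$ we have
\begin{equation}\label{eq:h}
\frac{\lambda_{1+x}+\lambda_{1-x}}2=\lambda\cdot\big(1+x^2h+O(x^4)\big),
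\qquad
h=\sum_{i<j}p_ip_js_{\{i\}}s_{\{j\}}-2\sum_ip_i^2s_{\{i\}} .
\end{equation}
Let $\rho(S)$ be the squared distance from $h$ to $V(S)$. Call a pattern
$\sigma$ \emph{scattered} if $\Delta(\sigma)=Y$ and $\sigma$ is not constant on
$Y$.

\begin{lemma}\label{lem:proj}
Suppose that $w$ selects $S$, and let $\gamma>0$. The following hold for all
sufficiently small $\eps$.
\begin{enumerate}
\item The projection of $h$ onto $V(S)$ has the form $\sum_A\beta_As_A$, with
$\beta_A>0$ whenever $|A|\ge2$.
\item If $v$ is a linear combination of the $s_A$ over the clusters $A\ne Y$ of
$S$, then $\|h-v\|^2>\rho(S)$.
\item Let $S'\ne S$, $v\in V(S')$ and $z\in\mathbb{R}$. Let $\eta$ be any
distribution which gives probability at least $\gamma$ to some scattered
pattern, and let $u=\eta/\lambda-1$. Then $\|h-v-zu\|^2>\rho(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any tree $S'$. Put $d_A=s_A$ for singletons, and
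$d_A=s_A-s_{A_1}-s_{A_2}$ for its other clusters. These functions span $V(S')$.
We claim that they are orthogonal.

Under $\lambda$ the leaves are independent given $\sigma_0$, and each ratio in
the definition of $s_A$ has conditional mean $1$. Therefore
\[
\E_\lambda\big[s_A\mid\sigma_0,(\sigma_i)_{i\in C}\big]=s_{A\cap C},
\qquad\text{where }s_\emptyset=0 .
\]
It follows that $d_A$ is orthogonal to every function that does not depend on
the states in $A_1$, and likewise for $A_2$. For a singleton $A$ the same holds
with $A$ in place of $A_1$. Given two distinct clusters, name them $A$ and $B$
so that $B$ does not contain $A$. Then $B$ is disjoint from $A$ or from a child
of $A$. This proves the claim.

Now let $\eps\to0$. Both $p_As_A(\sigma)$ and $p_Ad_A(\sigma)$ tend to $1$ if
the leaves of $A$ share a state different from $\sigma_0$, and to $0$ otherwise.
In particular $h(\sigma)\to\binom{|\Delta(\sigma)|}{2}$. By \eqref{eq:deriv}, if
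$f_\eps\to f$ pointwise, then
\[
\ip{f_\eps}{s_A}\ \longrightarrow\
\frac14\sum_{a\ne b}\big(f[A;a,b]-f[A;a,a]\big).
\]
Taking $f_\eps=p_Ad_A$ gives $\|d_A\|^2=\ip{d_A}{s_A}\sim3/p_A$. Taking
$f_\eps=h$ gives $\ip h{s_A}\to3\binom{|A|}2$. Hence, for $|A|\ge2$, we have
$\ip h{d_A}\to3|A_1||A_2|$ and
\begin{equation}\label{eq:gain}
c_A:=\frac{\ip h{d_A}}{\|d_A\|^2}\sim|A_1||A_2|\,p_A,
\qquad
G_A:=\frac{\ip h{d_A}^2}{\|d_A\|^2}\sim3|A_1|^2|A_2|^2p_A .
\end{equation}
We define $c_A$ and $G_A$ in the same way for singletons, where $c_A=o(p_A)$. By
orthogonality,
\begin{equation}\label{eq:rho}
\rho(S')=\|h\|^2-\sum_AG_A ,
\end{equation}
and each $G_A$ depends only on $A$ and its children.

For Part 1, we have $\beta_Y=c_Y$, and otherwise $\beta_A=c_A-c_B$, where $B$ is
the parent of $A$. Since $p_B=o(p_A)$, the statement follows from
\eqref{eq:gain}. For Part 2, the function $v$ is orthogonal to $d_Y$, and so
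$\|h-v\|^2\ge\rho(S)+G_Y$.

For Part 3, let $j$ be as in Lemma~\ref{lem:huffman}. The singletons and
$H_1,\dots,H_{j-1}$ contribute equally to \eqref{eq:rho} for $S$ and for $S'$.
The other clusters of $S'$ contribute $o(p_{H_j})$. Thus
\begin{equation}\label{eq:gap}
\rho(S')-\rho(S)=\Omega(p_{H_j}),\qquad\text{and}\qquad p_Y=o(p_{H_j}).
\end{equation}

It remains to show that the extra direction $u$ gains only $O(p_Y)$. Let
$h^\perp$ and $u^\perp$ be the components of $h$ and $u$ orthogonal to $V(S')$.
The estimates below are uniform in $\eta$. For every $f$ we have
$|\ip uf|\le2\max_\sigma|f(\sigma)|$. The function $h^\perp=h-\sum_Ac_Ad_A$ is
bounded, so
\[
\ip{u^\perp}{h^\perp}=\ip u{h^\perp}=O(1).
\]
Similarly, each coefficient $\ip u{d_A}/\|d_A\|^2$ is $O(1)$.

Let $\sigma$ be a scattered pattern with $\eta(\sigma)\ge\gamma$. Then
$\lambda(\sigma)\sim p_Y/4$, so $u(\sigma)=\Omega(1/p_Y)$. On the other hand
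$d_A(\sigma)=o(1/p_Y)$ for every $A$; for $A=Y$ this uses that $\sigma$ is not
constant on $Y$. Hence $u^\perp(\sigma)=\Omega(1/p_Y)$, and
$\|u^\perp\|^2\ge\lambda(\sigma)u^\perp(\sigma)^2=\Omega(1/p_Y)$. We conclude
that
\[
\|h-v-zu\|^2\ \ge\ \rho(S')-\frac{\ip{u^\perp}{h^\perp}^2}{\|u^\perp\|^2}
\ =\ \rho(S')-O(p_Y).
\]
By \eqref{eq:gap}, this exceeds $\rho(S)$.
\end{proof}

\section{Maximum Likelihood with Many Classes}\label{sec:classes}

\subsection{The Construction}

We start from two rates $1\pm x$ on a star, and add $k-1$ decoy classes, each of
weight $x^3$. Fitting the two rates by a single class costs order $x^4$, while
failing to fit a decoy costs at least order $x^3$. So the method must spend
$k-1$ classes on the decoys. The remaining class then faces essentially the
problem solved in Lemma~\ref{lem:proj}.

Let $S$ be a tree on $n\ge5$ leaves. Choose a cherry of $S$, that is, two leaves
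with a common neighbor, and call these leaves $0$ and $0'$. Let $Y$ be the set
of the other $m=n-2$ leaves. For a tree $S'$, let $S'_-$ be its restriction to
$\{0\}\cup Y$. Let $Y_1,Y_2$ be the children of $Y$ in $S_-$.

Choose $w$ which selects $S_-$. Fix $\eps$ so that Lemma~\ref{lem:proj} holds
for $S_-$ with $\gamma=4^{-3n}$. Let $\bar\lambda_z$ be the star $\lambda_z$
with $0'$ added as a copy of leaf $0$.

A family $\cF$ of partitions of the $n$ leaves is \emph{admissible} if:
\begin{itemize}
\item each $\cP\in\cF$ is convex on $S$, and has $\{0\}$ and $\{0'\}$ as blocks;
\item each $\cP\in\cF$ divides $Y$ into at least two blocks, not all singletons;
\item the numbers of blocks of the members of $\cF$ all have the same parity.
\end{itemize}
The last condition adapts the parity argument used for mixtures of product
distributions \cite{Mon}. For an admissible family of size $k-1$, define the
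$(k+1)$-class mixture
\[
\mu_x=\big(1-(k-1)x^3\big)\,\frac{\bar\lambda_{1+x}+\bar\lambda_{1-x}}2
+x^3\sum_{\cP\in\cF}D_\cP .
\]
It is a mixture on every tree on which all members of $\cF$ are convex.

\begin{proposition}\label{prop:main}
Let $S'\ne S$. Suppose that $S'_-\ne S_-$, or that every $\cP\in\cF$ has a block
which meets both $Y_1$ and $Y_2$. Then $\cL^k_S(\mu_x)>\cL^k_{S'}(\mu_x)$ for
all sufficiently small $x>0$.
\end{proposition}

\begin{proof}
Asymptotic notation now refers to $x\to0$, with $\eps$ fixed.

\medskip\noindent\emph{Step 1: a good fit on $S$.}
Use $k-1$ classes to reproduce the decoys with their exact weights. For the last
class, start from the star $\bar\lambda_1$ and add $x^2\beta_A$ to the length of
each edge $A\subseteq Y$, with $\beta_A$ as in Lemma~\ref{lem:proj}. The edges
at $0$ and $0'$ keep length zero. All lengths are non-negative for small $x$.

This mixture agrees with $\mu_x$ on the patterns with $\sigma_0\ne\sigma_{0'}$.
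On the other patterns, \eqref{eq:h} shows that $\mu_x$ and the mixture are,
respectively,
\[
\lambda\cdot\big(1+x^2h+O(x^3)\big)\qquad\text{and}\qquad
\lambda\cdot\Big(1+x^2\sum_A\beta_As_A+O(x^3)\Big).
\]
Expanding \eqref{eq:KL}, we find that the divergence is
$\frac12x^4\rho(S_-)+o(x^4)$.

Suppose that the proposition is false. Then along some sequence $x\to0$ there
are $k$-class mixtures $\nu=\sum_jq_j\nu_j$ on $S'$ with
\begin{equation}\label{eq:good}
K(\mu_x\|\nu)\le\tfrac12x^4\rho(S_-)+o(x^4).
\end{equation}
Again we pass to subsequences freely. By \eqref{eq:KL} we have
$\sqrt\nu=\sqrt{\mu_x}+O(x^2)$. Consequently
\begin{equation}\label{eq:close}
\nu=\bar\lambda_1+O(x^2),\qquad\text{and}\qquad
\nu(\sigma)=x^3\sum_{\cP\in\cF}D_\cP(\sigma)+o(x^3)
\quad\text{if }\sigma_0\ne\sigma_{0'}.
\end{equation}

\medskip\noindent\emph{Step 2: the decoy partitions are reproduced.}
Write $\nu=\sum_\cP\Pi(\cP)D_\cP$, using the random cluster description on $S'$.
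Call a partition \emph{separating} if $0$ and $0'$ lie in different blocks. We
claim that for separating $\cP$,
\begin{equation}\label{eq:Pi}
\Pi(\cP)=
\begin{cases}
x^3+o(x^3)&\text{if }\cP\in\cF,\\
o(x^3)&\text{otherwise.}
\end{cases}
\end{equation}

Under $D_\cP$, the event $\sigma_0\ne\sigma_{0'}$ has probability $3/4$ if $\cP$
is separating, and $0$ otherwise. By \eqref{eq:close}, we may assume that
$\Pi/x^3$ converges on the separating partitions to weights $\Lambda$ of total
mass $k-1$.

Let $y\in Y$. The event that $\sigma_0,\sigma_{0'},\sigma_y$ are distinct has
probability $3/8$ if these three leaves lie in different blocks, and $0$
otherwise. By \eqref{eq:close}, the partitions of the first kind also have
$\Lambda$-mass $k-1$. This holds for every $y$, so $\Lambda$ is supported on
partitions in which $0$ and $0'$ are singletons.

For such partitions $D_\cP(\sigma)$ does not depend on $\sigma_0$ or
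$\sigma_{0'}$. Hence the identity
$\sum_\cP\Lambda(\cP)D_\cP=\sum_{\cP\in\cF}D_\cP$, which \eqref{eq:close} gives
when $\sigma_0\ne\sigma_{0'}$, holds for all patterns. Lemma~\ref{lem:unique}
now yields \eqref{eq:Pi}.

\medskip\noindent\emph{Step 3: each decoy occupies its own class.}
For each class $j$ fix a most probable configuration $C_j$, by choosing a most
probable outcome at every edge. There are fewer than $4^n$ configurations, so
$C_j$ has probability at least $4^{-n}$ in class $j$. Let $\cQ_j$ be the
partition it induces. Then
\begin{equation}\label{eq:weight}
q_j\le4^n\,\Pi(\cQ_j).
\end{equation}

Let $\cP\in\cF$. By \eqref{eq:Pi}, there are a class $j$ and a configuration $C$
inducing $\cP$ which together have probability $\Omega(x^3)$. Some edge $e$ on
the path from $0$ to $0'$ is cut in $C$. Transform $C$ into $C_j$ one edge at a
time, treating $e$ last. The probability in class $j$ never decreases along the
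way. So by \eqref{eq:Pi}, every separating partition that we meet belongs to
$\cF$.

Changing one edge either leaves the partition unchanged, or merges two blocks,
or splits one block in two. By the parity condition, it cannot lead from one
member of $\cF$ to a different one. Before the last step the edge $e$ is cut, so
the partition is separating, and therefore it remains $\cP$.

After the last step the partition is either still $\cP$, or it is not
separating. In the second case it is the partition $\cP^+$ obtained from $\cP$
by merging $\{0\}$ and $\{0'\}$. Thus $\cQ_j\in\{\cP,\cP^+\}$. In particular,
different members of $\cF$ yield different classes. Number these classes
$1,\dots,k-1$, and let $\nu_k$ be the remaining class.

\medskip\noindent\emph{Step 4: reduction to a single class.}
Let $j<k$. If $\cQ_j=\cP$, then $q_j=O(x^3)$ by \eqref{eq:Pi} and
\eqref{eq:weight}.

Suppose instead that $\cQ_j=\cP^+$. This partition has two non-singleton blocks,
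so it has weight zero in the random cluster description of the star
$\bar\lambda_1$. By Part 1 of Lemma~\ref{lem:unique}, the weights of a mixture
on $S'$ are linear functions of its pattern distribution. Hence \eqref{eq:close}
gives $\Pi(\cP^+)=O(x^2)$, and so $q_j=O(x^2)$.

In both cases $q=q_1+\dots+q_{k-1}=O(x^2)$, and therefore
$\nu_k=\bar\lambda_1+O(x^2)$.

Now pass to the marginals on $\{0\}\cup Y$. The marginal of $\nu_k$ is a single
class on $S'_-$. Its edge lengths are linear functions of the distances between
leaves, and these distances are smooth functions of the distribution near
$\lambda$. So its lengths are within $O(x^2)$ of those of the star. Along a
subsequence, this marginal equals $\lambda\cdot(1+x^2v+o(x^2))$ for some
$v\in V(S'_-)$.

We may also assume that $q/x^2\to z$, and that the marginal of
$q^{-1}\sum_{j<k}q_j\nu_j$ tends to a distribution $\eta$. For $j<k$, the
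partition $\cQ_j$ separates $0$ from $Y$ and has at least two blocks in $Y$. So
$\nu_j$ gives the scattered patterns total probability at least $4^{-2n}$. Hence
$\eta$ gives some scattered pattern probability at least $4^{-3n}=\gamma$. (If
$k=1$, take $z=0$ and let $\eta$ be uniform.)

With $u=\eta/\lambda-1$, the marginal of $\nu$ is
$\lambda\cdot(1+x^2(v+zu)+o(x^2))$. The marginal of $\mu_x$ is
$\lambda\cdot(1+x^2h+o(x^2))$. Therefore
\begin{equation}\label{eq:lower}
K(\mu_x\|\nu)\ge\tfrac12x^4\|h-v-zu\|^2+o(x^4).
\end{equation}

\medskip\noindent\emph{Step 5: the contradiction.}
If $S'_-\ne S_-$, then \eqref{eq:lower} contradicts \eqref{eq:good}, by Part 3
of Lemma~\ref{lem:proj}.

Suppose that $S'_-=S_-$. Since $S'\ne S$, the leaf $0'$ is attached to an edge
of $S_-$ other than the edge $Y$ at leaf $0$. The path from $0$ to $0'$ then
contains the whole edge $Y$, including the vertex at which $Y_1$ and $Y_2$ meet.
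By hypothesis, every $\cP\in\cF$ has a block whose subtree contains this vertex.
So $\cP^+$ is not convex on $S'$, and the case $\cQ_j=\cP^+$ does not occur. It
follows that $q=O(x^3)$ and $z=0$.

Moreover, by \eqref{eq:close}, the event $\sigma_0\ne\sigma_{0'}$ has
probability $O(x^3)$ under $\nu_k$. So the edge $Y$ has length $O(x^3)$ in this
class, and $s_Y$ does not appear in $v$. Now \eqref{eq:lower} contradicts
\eqref{eq:good}, by Part 2 of Lemma~\ref{lem:proj}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classes}}

Fix $y_1\in Y_1$ and $y_2\in Y_2$. Consider the sets $B$ with
$\{y_1,y_2\}\subseteq B\subseteq Y$ and $|Y\setminus B|$ odd. There are
$2^{m-3}=2^{n-5}$ of them. To each such $B$ associate the partition whose only
non-singleton block is $B$. These partitions are convex on every tree, and any
$k-1$ of them form an admissible family $\cF$.

By Proposition~\ref{prop:main}, for small $x$ the tree $S$ is the unique
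$k$-class maximum likelihood tree for $\mu_x$. The distribution $\mu_x$ is a
$(k+1)$-class mixture on $T$, and by Observation~\ref{obs:cont} we can make its
lengths valid. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

For Part 1, let $\{0,0'\}$ be a cherry of $T$, let $Y$ be the set of the other
leaves, and pick $y\in Y$. Remove $y$ and attach it to a different edge, not
incident to $0$ or $0'$. This is possible since $n\ge5$. The resulting tree $S$
has the same cherry, and $S_-\ne T_-$.

The trees $S$ and $T$ have the same restriction to $Y\setminus\{y\}$. This
restriction has $n-3$ leaves, and hence $F_{2n-7}$ convex partitions. Discard
the partition into singletons, and add the blocks $\{0\},\{0'\},\{y\}$ to each
of the others. The resulting partitions are convex on both $S$ and $T$. Among
them, at least $(F_{2n-7}-1)/2\ge k-1$ have numbers of blocks of the same
parity. Let $\cF$ consist of $k-1$ of these.

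Then $\cF$ is admissible, and $\mu_x$ is a $(k+1)$-class mixture on $T$.
Proposition~\ref{prop:main} gives $\cL^k_S(\mu_x)>\cL^k_T(\mu_x)$ for small $x$.
By Observation~\ref{obs:cont} we can make the lengths valid.

For Part 2, let $\mu=\sum_\cP\Pi(\cP)D_\cP$ be a mixture on $T$ with valid
lengths. This expression is itself a mixture of $F_{2n-1}\le k$ classes on $T$,
with lengths in $\{0,\infty\}$. So $T$ attains divergence zero.

Suppose that a tree $T'$ also attains divergence zero. Then $\mu$ is a mixture
on $T'$. By Lemma~\ref{lem:unique}, every partition with $\Pi(\cP)>0$ is convex
on $T'$. Since the lengths on $T$ are valid, this includes the two-block
partition given by each edge of $T$. Hence $T'=T$. \qed

\begin{thebibliography}{99}

\bibitem{CS} M.~Casanellas and M.~Steel. Phylogenetic mixtures and linear
invariants for equal input models. \emph{J. Math. Biol.} 74, 2017.
arXiv:1602.04671.

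\bibitem{Chang} J.~T. Chang. Inconsistency of evolutionary tree topology
reconstruction methods when substitution rates vary across characters.
\emph{Math. Biosci.} 134, 1996.

\bibitem{GHOST} S.~M. Crotty et al. GHOST: recovering historical signal from
heterotachously evolved sequence alignments. \emph{Syst. Biol.} 69, 2020.

\bibitem{Fel} J.~Felsenstein. Cases in which parsimony or compatibility methods
will be positively misleading. \emph{Syst. Zool.} 27, 1978.

\bibitem{Gal} R.~G. Gallager. Variations on a theme by Huffman. \emph{IEEE
Trans. Inform. Theory} 24, 1978.

\bibitem{Huf} D.~A. Huffman. A method for the construction of minimum-redundancy
codes. \emph{Proc. IRE} 40, 1952.

\bibitem{KS} B.~Kagy and S.~Sullivant. Identifiability of large phylogenetic
mixtures for many phylogenetic model structures. arXiv:2508.05832, 2025.

\bibitem{KT04} B.~Kolaczkowski and J.~W. Thornton. Performance of maximum
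parsimony and likelihood phylogenetics when evolution is heterogeneous.
\emph{Nature} 431, 2004.

\bibitem{KT08} B.~Kolaczkowski and J.~W. Thornton. A mixed branch length model
of heterotachy improves phylogenetic accuracy. \emph{Mol. Biol. Evol.} 25, 2008.

\bibitem{Lake} J.~A. Lake. A rate-independent technique for analysis of nucleic
acid sequences: evolutionary parsimony. \emph{Mol. Biol. Evol.} 4, 1987.

\bibitem{MMS} F.~A. Matsen, E.~Mossel and M.~Steel. Mixed-up trees: the
structure of phylogenetic mixtures. \emph{Bull. Math. Biol.} 70, 2008.
arXiv:0705.4328.

\bibitem{MS} F.~A. Matsen and M.~Steel. Phylogenetic mixtures on a single tree
can mimic a tree of another topology. \emph{Syst. Biol.} 56, 2007.
arXiv:0704.2260.

\bibitem{Mon} G.~Mont\'ufar. Mixture decompositions of exponential families
using a decomposition of their sample spaces. \emph{Kybernetika} 49, 2013.

\bibitem{MV} E.~Mossel and E.~Vigoda. Phylogenetic MCMC algorithms are
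misleading on mixtures of trees. \emph{Science} 309, 2005.

\bibitem{RhS} J.~A. Rhodes and S.~Sullivant. Identifiability of large
phylogenetic mixture models. \emph{Bull. Math. Biol.} 74, 2012. arXiv:1011.4134.

\bibitem{RNW} S.~Roch, M.~Nute and T.~Warnow. Long-branch attraction in species
tree estimation: inconsistency of partitioned likelihood and topology-based
summary methods. \emph{Syst. Biol.} 68, 2019. arXiv:1803.02800.

\bibitem{RS} S.~Roch and M.~Steel. Likelihood-based tree reconstruction on a
concatenation of alignments can be positively misleading. arXiv:1409.2051, 2014.

\bibitem{SSR} M.~Spencer, E.~Susko and A.~J. Roger. Likelihood, parsimony, and
heterogeneous evolution. \emph{Mol. Biol. Evol.} 22, 2005.

\bibitem{Steel} M.~Steel. The complexity of reconstructing trees from
qualitative characters and subtrees. \emph{J. Classification} 9, 1992.

\bibitem{SF} M.~Steel and Y.-X. Fu. Classifying and counting linear phylogenetic
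invariants for the Jukes--Cantor model. \emph{J. Comput. Biol.} 2, 1995.

\bibitem{SV} D.~\v{S}tefankovi\v{c} and E.~Vigoda. Phylogeny of mixture models:
robustness of maximum likelihood and non-identifiable distributions.
\emph{J. Comput. Biol.} 14, 2007. arXiv:q-bio/0609038.

\end{thebibliography}

\end{document}
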